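# The Round Complexity of Projection Optimization: Tight Exponents for Multi-Objective and Multi-Group RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Human Feedback (RLHF) under a non-linear aggregation of $m$ objectives can be reduced to KL-regularized sub-problems with linear rewards. For rewards in $[0,B]$, the projection method of Xiong and Singh (2025) reaches optimization error $\varepsilon B\sqrt m$ in $\tilde O(\varepsilon^{-2})$ rounds. We determine how far any such reduction can improve on this.

Let $R=B/\beta$, where $\beta$ is the KL coefficient. With one sub-problem per round, the optimal number of rounds is $\tilde\Theta(\min\{m,\varepsilon^{-2},R^{2/3}\})$. We also find the optimal dependence on the fairness exponent $p$ when rewards lie in $[2B/3,B]$. With polynomially many sub-problems per round and many objectives, the optimal number of rounds is
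$$\min\{\varepsilon^{-2},\ (R/\varepsilon)^{1/3},\ R^{2/3}\}$$
up to subpolynomial factors. Parallelism therefore gives a polynomial speedup exactly when $R^{-1}\ll\varepsilon\ll R^{-1/5}$, with only logarithmic dependence on $m$. The upper bounds cover consensus and malfare of every order. The lower bounds hold for randomized reductions, one group, and a reachable target set.

## 1 Introduction

A language model is usually judged on several criteria, by people who disagree about their importance. Standard fine-tuning maximizes one reward with a KL penalty. It handles weighted sums of objectives directly, but fairer criteria, such as the worst expected reward, are non-linear.

Xiong and Singh (2025) bridge this gap with Multi-Objective Projection Optimization (MOPO). Each round solves a linear sub-problem, measures the resulting reward vector, and projects onto a target set to select the next weights. After $T$ rounds, the optimization term in their bound is $\tilde O(B\sqrt{m/T})$ for consensus and $\tilde O(B\sqrt m\,T^{-1/(2q)})$ for malfare of order $q$ (their Theorems 5.1 and 5.2). Every round needs a new policy, so the number of rounds is a central cost.

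**Sequential Problem.** Without regularization, a good policy may have to mix many linear solutions, and this gives a lower bound. With regularization, one well-chosen linear sub-problem can already be optimal. Any obstacle must then come from the difficulty of finding its weights.

> ***Question 1: How many linear sub-problems does non-linear aggregation require?***

**Parallel Problem.** Policies for different weights can be produced simultaneously. For generic convex problems in high dimension, polynomially many parallel queries barely reduce the number of rounds. The dual of RLHF is a log-partition function, however, and may behave differently.

> ***Question 2: Does solving many sub-problems at once reduce the number of rounds?***

We answer both questions. Our contributions are as follows.

- We give a parallel reduction with $\tilde O((R/\varepsilon)^{1/3})$ rounds. It perturbs the weights by Gaussian noise and learns which objectives need more noise (Theorem 4.1).
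- We characterize the sequential complexity up to logarithmic factors (Theorems 4.2 and 5.1). With many objectives, the consensus rate of MOPO is optimal up to about $R^{2/3}$ rounds. Polylogarithmically more rounds then give any inverse-polynomial error.
- We prove a parallel lower bound whose exponent matches the upper bounds in all three regimes (Theorem 5.2). At $\varepsilon=R^{-1/3}$, for example, the sequential complexity is $R^{2/3+o(1)}$ and the parallel complexity is $R^{4/9+o(1)}$.

## 2 Related Works

**Multi-Objective RLHF.** Reductions from convex targets to scalar rewards appear in Miryoosefi et al. (2019) and Yu et al. (2021), and max-min alignment in Chakraborty et al. (2024). Huang et al. (2024) optimize the explicit dual of constrained alignment using reference samples. Li et al. (2026) prove last-iterate convergence of a primal-dual method. Kim et al. (2026) build portfolios that serve many weight vectors. We study the least number of rounds needed for one given target.

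**Ball Acceleration.** Carmon et al. (2020) showed that about $r^{-2/3}$ optimizations over balls of radius $r$ suffice for global optimization. Carmon et al. (2021, 2024) apply this to softmax objectives, the latter on the simplex. Our sequential $R^{2/3}$ upper bound adapts their method, with a damped step in the spirit of Carmon et al. (2022). Karmarkar et al. (2026) obtain near-optimal matrix-vector complexity for matrix games and also have to control a changing local norm. Their oracle evaluates every pure strategy, whereas ours reveals only likely responses.

**Parallel Optimization.** Gaussian smoothing and reweighting give parallel speedups whose round bounds grow polynomially with the dimension (Duchi et al., 2012; Bubeck et al., 2019; Carmon et al., 2023). We use both tools. Our new ingredient is an adaptive covariance, controlled by penalties reminiscent of the correction terms of Steinhardt and Liang (2014).

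**Lower Bounds.** Sparsity bounds for unregularized linear oracles are due to Klein and Young (2015) and Mirrokni et al. (2017). We borrow the Hadamard configuration from the latter, and hide it with exponential shifts as in Miller et al. (2013). Parallel lower bounds use the random chain of Nemirovski (1994) and the wall function of Bubeck et al. (2019). Contreras et al. (2024) prove such bounds for smooth functions in general norms. Our parallel construction uses a wall and nested chains, realized by a reference policy with bounded rewards.

**Table 1.** Rounds needed for error $\varepsilon B\sqrt m$, omitting logarithmic factors. The parallel lower bound assumes $m\ge3R^2$ and loses a subpolynomial factor.

| Method | Rounds | Matching lower bound |
|---|---|---|
| MOPO, consensus | $\varepsilon^{-2}$ | not given |
| MOPO, malfare | $\varepsilon^{-2q}$ | not given |
| Sequential | $\min\{m,\varepsilon^{-2},R^{2/3}\}$ | Theorem 5.1 |
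| Parallel | $\min\{\varepsilon^{-2},(R/\varepsilon)^{1/3},R^{2/3}\}$ | Theorem 5.2 |

## 3 Preliminaries and Notations

The prompt and response spaces are finite. Prompts follow $\rho$, the reference policy is $\pi_{\rm ref}$, and the reward vector is $r(x,y)\in[0,B]^m$. We treat rewards as already learned, in order to isolate the optimization error. Throughout, $m\ge2$, $R=B/\beta\ge1$ and $0<\varepsilon\le1/2$. The simplex in $\mathbb R^m$ is $\Delta$, and vector inequalities are coordinatewise.

### 3.1 Multi-Objective and Multi-Group Learning

The expected reward vector of a policy is
$$S(\pi)=\mathbb E_\pi[r]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\,\mathbf 1,$$
where both terms are averaged over prompts. A group with weights $\alpha\in\Delta$, exponent $p\le1$ and threshold $c>0$ has the target set
$$W^\alpha_{p,c}=\Big\{z\ge0:\ \Big(\sum_i\alpha_iz_i^p\Big)^{1/p}\ge c\Big\}.$$
The cases $p=0$ and $p=-\infty$ are the geometric mean and the minimum. For groups with target sets $W^{(1)},\dots,W^{(N)}$ and a probability vector $\zeta$, the consensus and malfare losses are
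$$G(z)=\mathrm{dist}\Big(z,\bigcap_nW^{(n)}\Big),\qquad G(z)=\Big(\sum_n\zeta_n\,\mathrm{dist}(z,W^{(n)})^{2q}\Big)^{1/(2q)}.$$
Both are convex, nonincreasing and $1$-Lipschitz in the Euclidean norm. Write $D(\pi)=G(S(\pi))$ and $D^*=\min_\pi D(\pi)$. A policy is *$\varepsilon$-accurate* if
$$D(\pi)\le D^*+\varepsilon B\sqrt m.$$

### 3.2 Reductions to Linear Aggregation

As in Section 4 of Xiong and Singh (2025), a linear sub-problem is specified by a direction $d\in\mathbb R^m$. The KL-regularized optimum for the reward $\langle d,r\rangle$ is
$$\pi_d(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp(\langle d,r(x,y)\rangle/\beta).$$
Fix an integer budget $K\ge2$. A *call* at $d$ returns two things:

1. the vector $S(\pi_d)$, plus independent noise that is uniform on $[-B/K,B/K]^m$;
2. $K$ independent prompts, each with $K$ independent responses from $\pi_d$ and their reward vectors.

A *reduction* knows $m,B,\beta$ and $G$, and learns about $\pi_{\rm ref}$ only through calls. It may use randomness and unlimited computation. A *sequential* reduction makes one call per round, and a *parallel* reduction makes up to $K$. The output must satisfy
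$$\hat\pi\le K\sum_{d\text{ called}}\pi_d\quad\text{pointwise}.\tag{1}$$
This allows mixtures, as in MOPO, and also best-of-$K$ selection. Our algorithms return mixtures. The notation $\tilde O$ hides powers of $\log(m/\varepsilon)$.

## 4 Algorithms for Non-Linear Aggregation

Rescale so that $B=1$ and $\beta=1/R$. We use bisection on the loss. For a candidate level $v\ge G(\mathbf 1)$, define
$$Z=\{z\in[-1,1]^m:G(z)\le v\},\qquad\psi(u)=\max_{z\in Z}\langle-u,z\rangle,$$
$$f(d)=\beta\,\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}}e^{\langle d,r(x,y)\rangle/\beta}.$$
If $v\ge D^*$, then $f+\psi\ge0$ on $\Delta$. Each algorithm turns this inequality into a mixture whose reward vector nearly dominates a point of $Z$.

### 4.1 Parallel Algorithm

For $s\ge0$ and a positive vector $\nu$, let
$$f_\nu(d)=\mathbb E f(d+\xi),\qquad\xi\sim\mathcal N(0,s\,\mathrm{diag}\,\nu).$$
The bias of this smoothing is at most $s\|\nu\|_1/(8\beta)$. One parallel round reveals $\nabla f_\nu$ throughout an ellipsoid shaped by the covariance.

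To accommodate a multiplicative update of weights $u$, we need $\nu\ge u$. Setting $\nu=u$ would change the objective too much over the course of the run. Instead, we double $\nu_i$ whenever $u_i$ exceeds it, and penalize coordinate $i$ at the same time. The penalty pays for the change of objective and keeps $\|\nu\|_1=O(\log m)$.

**Algorithm 1: Projection with Adaptive Smoothing**

**Input:** level $v$, tolerance $\eta$, variance $s$, step $\tau$.

**Initialize:** $A=1$, $A_*=\log(em)/\eta$, and $u=\bar d=\nu=\mathbf 1/m$.

**While** $A<A_*$:

1. While $I=\{i:u_i>\nu_i\}$ is nonempty, double $\nu_i$ and divide $u_i$ by $e$ for all $i\in I$, and then renormalize $u$.
2. Spend one round near $d=(1-\tau)\bar d+\tau u$ to obtain a convex model $\hat f$ of $f_\nu$ (Lemma B.1).
3. For $a\ge0$, define
$$u(a)=\arg\min_{u'\in\Delta}\Big\{\mathrm{KL}(u'\|u)+a\psi(u')+\frac a\tau\hat f\big((1-\tau)\bar d+\tau u'\big)\Big\}.$$
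Take $a=\tau A$ if $\mathrm{KL}(u(\tau A)\|u)\le\tau$. Otherwise, take $a<\tau A$ with $\mathrm{KL}(u(a)\|u)=\tau$.
4. Record $a$, $\nu$ and $w=(1-\tau)\bar d+\tau u(a)$. Update
$$\bar d\leftarrow\frac{A\bar d+a\,u(a)}{A+a},\qquad u\leftarrow u(a),\qquad A\leftarrow A+a.$$

**Return:** Draw $K$ records independently, with probabilities proportional to $a$. For each, call $w+\xi$ with $\xi\sim\mathcal N(0,s\,\mathrm{diag}\,\nu)$. Return the uniform mixture of these policies.

**Theorem 4.1 (Parallel Upper Bound).** *There is an absolute constant $C$ such that the following holds whenever $K\ge(mR/\varepsilon)^C$. For every consensus or malfare loss, a parallel reduction returns an $\varepsilon$-accurate policy with probability at least $9/10$ in $\tilde O((R/\varepsilon)^{1/3})$ rounds.*

### 4.2 Sequential Algorithms

With $s=0$, Algorithm 1 is a sequential ball-acceleration method. The remaining bounds below use classical methods.

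**Theorem 4.2 (Sequential Upper Bound).** *Under the same conditions, a sequential reduction succeeds with probability at least $9/10$ in $\tilde O(\min\{m,\varepsilon^{-2},R^{2/3}\})$ rounds. For one group with $-\infty<p<1$ and rewards in $[2B/3,B]$, it also suffices to use*
$$\tilde O\Big(1+\min\Big\{\frac{1-p}{\varepsilon},\ \sqrt{(1-p)R}\Big\}\Big)\text{ rounds.}$$

None of these bounds depends on $N$, $q$ or $\zeta$.

## 5 Lower Bounds for General Reductions

### 5.1 Sequential Reductions

In our first construction, a good policy must spread its mass over many responses. The negative log-probabilities of these responses are independent exponential variables, up to normalization. Memorylessness then limits each call to two new responses on average, however its direction is chosen.

**Theorem 5.1 (Sequential Lower Bound).** *There is an absolute constant $C$ with the following property. Let $p\in[-\infty,1)$ and $\kappa=1-p$, and suppose that $T\ge1$ satisfies*
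$$CT\le\min\Big\{m,\ \frac1{\varepsilon^2},\ \frac\kappa\varepsilon,\ \Big(\frac R{\log(mK)}\Big)^{2/3},\ \sqrt{\frac{\kappa R}{\log(mK)}}\Big\}.$$
*For every $T$-round sequential reduction, there is an instance on which it fails to be $\varepsilon$-accurate with probability at least $3/4$. The instance has one group with exponent $p$ and uniform weights, rewards in $[2B/3,B]$, and $D^*=0$.*

For polynomial $K$, this matches every term of Theorem 4.2. Within this reward range, at high accuracy and with many objectives, Nash welfare costs about $\sqrt R$ rounds. The cost grows with $1-p$ until $1-p\approx R^{1/3}$, where it reaches the max-min cost $R^{2/3}$.

### 5.2 Parallel Reductions

A parallel reduction can expose many responses by perturbing its direction. Our second construction includes a noisy *guard* cluster of responses, which takes over when the perturbation is large. The other clusters form a tree. Suppressing one cluster activates its children, which must be suppressed before its next sibling can be seen. A valuable cluster stays hidden until the whole tree has been traversed.

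**Theorem 5.2 (Parallel Lower Bound).** *There is an absolute constant $C$ with the following property. Let $m\ge3R^2$, and suppose that $T\ge1$ satisfies*
$$T\,e^{C\sqrt{\log(2T)}}\log^C(mK)\le\min\{\varepsilon^{-2},(R/\varepsilon)^{1/3},R^{2/3}\}.$$
*For every $T$-round parallel reduction, there is a one-group max-min instance with $D^*=0$ on which it fails to be $\varepsilon$-accurate with probability at least $3/4$.*

To compare the two models, fix $a>0$ and let $\varepsilon=R^{-a}$. Let $m\ge3R^2$ and $K\ge(mR/\varepsilon)^C$ be polynomial in $R$. The four theorems give the optimal numbers of rounds:
$$T_{\rm seq}=R^{\min\{2a,\ 2/3\}+o(1)},\qquad T_{\rm par}=R^{\min\{2a,\ (1+a)/3,\ 2/3\}+o(1)}.$$
The exponents differ exactly when $1/5<a<1$.

## 6 Conclusion

We have determined the optimal exponents for reducing non-linear aggregation to linear sub-problems. With many objectives, the consensus rate of MOPO has the best sequential exponent for $\varepsilon\ge R^{-1/3}$ and the best parallel exponent for $\varepsilon\ge R^{-1/5}$. It can be improved below these thresholds.

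The results concern oracle complexity. The lower bounds assume finite-precision access to the reference model through calls, and we have not optimized sample sizes or computation. Our parallel algorithm uses signed directions, and we leave open whether directions in $\Delta$ suffice. We also leave open the subpolynomial gap in Theorem 5.2 and the parallel complexity for fewer objectives.

## Appendix A: Proof of Theorems

We take $B=1$ throughout. Differentiation gives
$$\nabla f(d)=\mathbb E_{\pi_d}[r]\in[0,1]^m,\qquad\nabla^2f(d)=\beta^{-1}\mathbb E_x\mathrm{Cov}_{\pi_d}(r\mid x).$$
Hence $f$ is convex, and its second derivatives are at most $1/(4\beta)$ in absolute value. For $u\in\Delta$, $d\in\mathbb R^m$ and any policy $\pi$, the Gibbs variational formula gives
$$\langle u,S(\pi_d)\rangle=f(d)+\langle\nabla f(d),u-d\rangle,\qquad\langle u,S(\pi)\rangle\le f(u).\tag{2}$$
Moreover, $\beta\,\mathrm{KL}(\pi_d\|\pi_{\rm ref})$ is at most the range of $\langle d,r\rangle$, which is at most $\|d\|_1$.

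A policy with $\beta\,\mathrm{KL}>1$ is dominated by $\pi_{\rm ref}$, so some optimal policy has $S(\pi^*)\in[-1,1]^m$. If $v\ge D^*$, then $S(\pi^*)\in Z$, and (2) shows that $F:=f+\psi\ge0$ on $\Delta$.

**Bisection.** Let $\eta$ be a small constant multiple of $\varepsilon$, so that $1/K\le\eta$. It suffices to give a procedure that, whenever $v\ge D^*$, finds called directions $d_j$ and mixture weights $\lambda_j$ with
$$\sum_j\lambda_jS(\pi_{d_j})\ge z-C_1\eta\mathbf 1\quad\text{for some }z\text{ with }G(z)\le v,\tag{3}$$
where $C_1$ is an absolute constant.

To see this, run the procedure for its stated number of rounds and let $V_j$ be the reported reward vectors. Accept $v$ if $G(\sum_j\lambda_jV_j)\le v+(C_1+1)\eta\sqrt m$. Every $v\ge D^*$ is accepted. Since $S$ is concave, an accepted mixture has loss at most $v+(C_1+2)\eta\sqrt m$. The interval $[G(\mathbf 1),G(0)]$ contains $D^*$ and has length at most $\sqrt m$. Thus $O(\log(1/\eta))$ runs give an $\varepsilon$-accurate policy.

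### A.1 Proof of Theorem 4.1

Put $\ell=\log(em)$, $s=\beta/A_*$ and $\tau=s^{1/3}/4$. The objective in Step 3 is jointly continuous and has a unique minimizer. Hence $u(a)$ is continuous in $a$, and the step is well defined.

Write $u'=u(a)$. The optimality condition gives a point $z\in Z$ with
$$u'_i\propto u_i\exp\big(-a(\nabla\hat f(w)-z)_i\big),\qquad\psi(u')=-\langle u',z\rangle.\tag{4}$$
Since $\nabla\hat f\in[0,1]^m$, this implies $u'\le e^{3a}u$.

**The model is accurate at $w$.** We have $w-d=\tau(u'-u)$, $u\le\nu$, and
$$\sum_i(\sqrt{u_i'}-\sqrt{u_i})^2\le\mathrm{KL}(u'\|u)\le\tau.$$
Split $w-d=\delta+\delta'$, where $\delta$ consists of the coordinates with $u_i'\le25u_i$. On these coordinates, $(u_i'-u_i)^2\le36u_i(\sqrt{u_i'}-\sqrt{u_i})^2$. On the others, $0<u_i'-u_i\le\frac32(\sqrt{u_i'}-\sqrt{u_i})^2$. Therefore
$$\sum_i\frac{\delta_i^2}{s\nu_i}\le\frac{36\tau^3}s\le1,\qquad\|\delta'\|_1\le\tfrac32\tau^2\le\beta(\beta A_*^2)^{-1/3}.$$
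If $\beta A_*^2\ge1$, then $\|\delta'\|_1\le\beta$. Otherwise $a\le\tau A_*\le1$, so $u'\le e^3u$ and $\delta'=0$. In both cases, Lemma B.1 gives
$$\|\nabla\hat f(w)-\nabla f_\nu(w)\|_\infty\le\eta.\tag{5}$$
We work on the event that every use of that lemma succeeds.

**The potential.** Index the records by $t$. Define $V_t$ by
$$\langle u,V_t\rangle=f_{\nu_t}(w_t)+\langle\nabla f_{\nu_t}(w_t),u-w_t\rangle\quad\text{for all }u\in\Delta,$$
and let $\hat V_t=V_t+\nabla\hat f_t(w_t)-\nabla f_{\nu_t}(w_t)$. Then $\hat V_t$ is within $\eta$ of $V_t$ in each coordinate, and it differs from $\nabla\hat f_t(w_t)$ by a multiple of $\mathbf 1$. For $\tilde u\in\Delta$, set
$$\Psi(\tilde u)=\mathrm{KL}(\tilde u\|\mathbf 1/m)+\sum_i\tilde u_i\log_2(m\nu_i)+\sum_ta_t\langle\tilde u,\hat V_t-z_t\rangle.$$
By Step 1 and (4), the current $u$ always minimizes $\Psi$. Consequently $\Psi(\tilde u)=\min\Psi+\mathrm{KL}(\tilde u\|u)$. With $F_\nu=f_\nu+\psi$, our potential is
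$$P=\min\Psi-AF_\nu(\bar d).$$
Initially $P\ge-3$.

**Effect of a doubling.** For $\nu'\ge\nu$, Jensen's inequality and the Hessian bound give
$$0\le f_{\nu'}-f_\nu\le\frac s{8\beta}\|\nu'-\nu\|_1.\tag{6}$$
Let $\nu(I)$ be the mass of $I$ before the doubling. Then $\min\Psi$ increases by
$$-\log\big(1-(1-e^{-1})u(I)\big)\ge\nu(I)/2.$$
By (6) and $A<A_*$, the term $AF_\nu(\bar d)$ increases by at most $\nu(I)/8$. Thus $P$ increases by at least one quarter of the increase in $\|\nu\|_1$. Each $\nu_i$ stays below $2$, so Step 1 terminates.

**Effect of Step 4.** Let $\gamma=a/(A+a)\le\tau$. The new average is $\bar d'=(1-\gamma/\tau)\bar d+(\gamma/\tau)w$. Since $\langle\cdot,V\rangle$ is tangent to $f_\nu$ at $w$,
$$f_\nu(w)=\langle w,V\rangle\le(1-\tau)f_\nu(\bar d)+\tau\langle u',V\rangle.$$
Convexity now gives $f_\nu(\bar d')\le(1-\gamma)f_\nu(\bar d)+\gamma\langle u',V\rangle$. Using the convexity of $\psi$ and (4), we obtain
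$$(A+a)F_\nu(\bar d')\le AF_\nu(\bar d)+a\langle u',V-z\rangle.$$
Meanwhile, $\min\Psi$ increases by $\mathrm{KL}(u'\|u)+a\langle u',\hat V-z\rangle$. Summing over both kinds of update gives
$$P\ge-3+Q-\eta A,\qquad Q:=\sum_t\mathrm{KL}(u_t'\|u_t)+\frac{\|\nu\|_1-1}4.\tag{7}$$

**Number of rounds.** By (6), every record satisfies $\langle\bar d,V_t-z_t\rangle\le F_\nu(\bar d)$. Also, $\sum_ta_t=A-1$ and $F_\nu\ge-1$. Evaluating $\Psi$ at $\bar d$ therefore gives
$$P\le\log m+\log_2(2m)+1+\eta A.$$
Since $A\le2A_*$, (7) implies $Q=O(\ell)$. Each iteration either adds $\tau$ to $Q$ or multiplies $A$ by $1+\tau$. The number of iterations is thus
$$O\big(\tau^{-1}\log(m/\eta)\big)=\tilde O\big((\beta\eta)^{-1/3}\big).$$
We also obtain $\|\nu\|_1=O(\ell)$.

**The returned policy.** Suppose $v\ge D^*$. Then $F_\nu\ge F\ge0$, so $\min\Psi\ge P\ge-O(\ell)$. Evaluating $\Psi$ at each vertex of $\Delta$ shows that, at termination,
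$$\frac1{A-1}\sum_ta_t(V_t-z_t)\ge-O(\eta)\mathbf 1.$$
By (2) and Gaussian integration by parts,
$$V_t-\mathbb E S(\pi_{w_t+\xi})=\mathbb E\langle\xi,\nabla f(w_t+\xi)\rangle\mathbf 1\le\frac{s\|\nu_t\|_1}{4\beta}\mathbf 1=O(\eta)\mathbf 1.$$
As $Z$ is convex, (3) holds for the distribution of directions sampled in the last round.

Each coordinate of $S(\pi_{w_t+\xi})$ is bounded in absolute value by $2+\|\xi\|_1$, so its second moment is $O(m^2)$. By Chebyshev's inequality, (3) also holds for the $K$ sampled directions, except with probability $O(m^3/(K\eta^2))$. A union bound over all rounds and bisection levels completes the proof. ∎

### A.2 Proof of Theorem 4.2

In each case we assume $v\ge D^*$ and establish (3).

**The bound $R^{2/3}$.** Run Algorithm 1 with $s=0$ and $\tau=\beta^{2/3}/2$. Pinsker's inequality gives $\|w-d\|_1\le\tau\sqrt{2\tau}\le\beta$. Hence Lemma B.1 supplies (5) with one call. The potential argument of A.1 is unchanged. At the end, call each $w_t$ once and mix with weights proportional to $a_t$.

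**The bound $\varepsilon^{-2}$.** For losses in $[-3,3]^m$, Hedge has average regret $O(\sqrt{\log m/T})$ after $T$ rounds (Freund and Schapire, 1997). Call its current weights $u_t$ and receive $V_t$. Choose $z_t\in\arg\min_{z\in Z}\langle u_t,z\rangle$ and feed Hedge the loss $V_t-z_t$. Since $\langle u_t,V_t-z_t\rangle\ge F(u_t)-\eta\ge-\eta$, the uniform mixture satisfies (3) after $O(\eta^{-2}\log m)$ calls.

**The bound $m$.** Start with $P_0=\Delta$. Call the centroid of $P_{t-1}$, receive $V_t$, and set
$$g_t(u)=\langle u,V_t\rangle+\psi(u),\qquad P_t=\{u\in P_{t-1}:g_t(u)<-\eta\}.$$
The convex set $P_t$ omits that centroid. A halfspace through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). After $O(m\log(1/\eta))$ calls, the relative volume of $P_t$ is therefore below $\eta^{m-1}$.

Let $u^*$ minimize $g=\max_tg_t$. Some point of $(1-\eta)u^*+\eta\Delta$ lies outside $P_t$ and so has $g\ge-\eta$. Since $g$ is convex and $|g|\le3$, we get $g(u^*)\ge-7\eta$. The minimax theorem now gives $\lambda$ and $z\in Z$ with $\sum_t\lambda_tV_t\ge z-7\eta\mathbf 1$.

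**Dependence on $p$.** Let $\kappa=1-p$, and let $U(t)=(t^p-1)/p$, with $U=\log$ when $p=0$. Extend $U$ from $[1/3,\infty)$ to a $C^2$ function $\tilde U$ on $\mathbb R$ by solving $-\tilde U''=3\kappa\tilde U'$ below $1/3$. Then $0\le-\tilde U''\le3\kappa\tilde U'$ everywhere. Define
$$\tilde W=\Big\{z:\sum_i\alpha_i\tilde U(z_i)\ge U(c)\Big\}.$$
The sets $W$ and $\tilde W$ are upward closed and agree on $[1/3,\infty)^m$, so the distances to them agree there. With rewards in $[2/3,1]$, this region contains the reward vector of every mixture of policies $\pi_d$ with $d\in\Delta$. It also contains that of an optimal policy, since $\pi_{\rm ref}$ dominates any policy with $\beta\,\mathrm{KL}>1/3$. We may therefore take $G=\mathrm{dist}(\cdot,\tilde W)$.

Let $\phi_0(z)$ be the number $t$ solving $\sum_i\alpha_i\tilde U(z_i-t)=U(c)$. Define $\omega\in\Delta$ by $\omega_i\propto\alpha_i\tilde U'(z_i-t)$. Implicit differentiation gives
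$$-\nabla^2\phi_0(z)[b,b]=\sum_i\omega_i\frac{-\tilde U''(z_i-t)}{\tilde U'(z_i-t)}\big(b_i-\langle\omega,b\rangle\big)^2\le3\kappa\|b\|_\infty^2.$$
By separation, $-\phi_0(-z)$ is the conjugate of $\psi_0(u)=\sup_{z\in\tilde W}\langle-u,z\rangle$ restricted to $\Delta$. A closed convex function is $\mu$-strongly convex in a norm if and only if its conjugate is $1/\mu$-smooth in the dual norm (Kakade et al., 2012). Hence $\psi_0$ is $\mu$-strongly convex in $\ell_1$ on $\Delta$, with $\mu=1/(3\kappa)$.

For this part, use the untruncated level set $\{G\le v\}$. Its function $\psi=\psi_0+v\|\cdot\|_2$ is also $\mu$-strongly convex, and again $F=f+\psi\ge0$. Let
$$\phi(z)=\min_{u\in\Delta}\{\langle u,z\rangle+\psi(u)\},$$
with minimizer $u(z)$. By separation, $G(z-\phi(z)\mathbf 1)\le v$.

Initialize $\bar V$ by one call in $\Delta$, and put $\bar d=u(\bar V)$. In each round, call $d=(1-\tau)\bar d+\tau u(\bar V)$, receive $V$, and set
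$$\bar V'=(1-\tau)\bar V+\tau V,\qquad\bar d'=(1-\tau)\bar d+\tau u(\bar V').$$
Write $u'=u(\bar V')$ and $\delta=\|u'-u(\bar V)\|_1$. Strong convexity gives
$$\phi(\bar V')\ge(1-\tau)\big(\phi(\bar V)+\mu\delta^2/2\big)+\tau\big(\langle u',V\rangle+\psi(u')\big).$$
Equation (2) and the derivative bounds for $f$ give
$$F(\bar d')\le(1-\tau)F(\bar d)+\tau\big(\langle u',V\rangle+\psi(u')+\eta\big)+\min\Big\{\frac{\tau^2\delta^2}{8\beta},\ \tau\delta\Big\}.$$
Choose $\tau=\min\{1/2,\max\{\sqrt{\beta\mu},\mu\eta\}\}$. Then the last minimum is at most $\mu\delta^2/4+\tau\eta$. So the gap $E=F(\bar d)-\phi(\bar V)$ satisfies $E'\le(1-\tau)E+2\tau\eta$.

Initially $E\le3$. After $O(\tau^{-1}\log(1/\eta))$ rounds, we have $E\le3\eta$ and hence $\phi(\bar V)\ge-3\eta$. This gives (3). ∎

### A.3 Proof of Theorem 5.1

Both lower bounds use a single prompt. In both, $L=C_0\log(mK)$ for a large absolute constant $C_0$. We call a quantity *negligible* if it is at most $(mKL)^{O(1)}e^{-L/2}$, with an absolute exponent. We choose $C_0$ so that all negligible probabilities below sum to at most $1/100$.

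Let $n\in[256T,512T)$ be a power of two, and put
$$\sigma=\frac1{12\sqrt n},\qquad g=\min\Big\{\frac\sigma2,\frac{\kappa\sigma^2}8\Big\}.$$
For large $C$, the hypothesis gives $2n\le m$, $\varepsilon<g/2$ and $2\beta nL\le g/2$.

**The instance.** The responses are the columns of an $n\times n$ Hadamard matrix $(H_{ij})$ whose first row is constant. Each of the other rows gives two objectives, $\frac56\pm\frac16H_{ij}$. Repeat this block $\lfloor m/(2n)\rfloor$ times, and make the remaining objectives equal to $5/6$. Use uniform weights and the threshold $c=5/6-g/2$.

Let $E_1,\dots,E_n$ be independent exponential variables with mean $nL$, and set $\pi_{\rm ref}(j)\propto e^{-E_j}$. By Chebyshev's inequality, the event $\mathcal E=\{\frac1n\sum_jE_j\le2nL\}$ has probability at least $1-1/n$. On $\mathcal E$, the uniform policy has KL divergence at most $2nL$ and mean reward $\frac56\mathbf 1$. Hence $D^*=0$.

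**Concentrated policies are inaccurate.** Suppose $\pi$ puts mass at least $1/2$ on at most $n/8$ responses. Then $\|\pi\|_2^2\ge2/n$. Write $\mathbb E_\pi r=\frac56\mathbf 1+b$, and let $b_-$ be the negative part of $b$. The coordinates of $b$ sum to zero, and orthogonality gives
$$\|b_-\|_2^2=\Big\lfloor\frac m{2n}\Big\rfloor\frac{n\|\pi\|_2^2-1}{36}\ge m\sigma^2.$$
Let $z$ be the projection of $\mathbb E_\pi r$ onto $W$, and let $\delta=g/2+\|z-\mathbb E_\pi r\|_2/\sqrt m$. Then $\|z-c\mathbf 1-b\|_2\le\delta\sqrt m$. It follows that
$$\frac1m\sum_i(z_i-c)\le\delta,\qquad\|(c\mathbf 1-z)_+\|_2\ge(\sigma-\delta)\sqrt m.$$
For $p=-\infty$, this forces $\delta\ge\sigma$. For finite $p$, we have $\sum_iU(z_i/c)\ge0$ and
$$U(t)\le t-1-\frac\kappa2(1-t)_+^2,$$
because $U$ is concave and $U''\le-\kappa$ on $(0,1]$. Since $c\le1$, these inequalities give $\delta\ge\frac\kappa2(\sigma-\delta)_+^2$. In both cases $\delta\ge g$. As $S(\pi)\le\mathbb E_\pi r$, we conclude that $D(\pi)\ge g\sqrt m/2>\varepsilon\sqrt m$.

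**Few responses are discovered.** For a direction $d$, put $s_j=\langle d,r(j)\rangle/\beta$ and
$$\mathrm{Top}(s)=\{j:s_j-E_j\ge\max_k(s_k-E_k)-L\}.$$
The complement of this set has $\pi_d$-mass at most $ne^{-L}$.

Simulate each call using $\pi_d$ conditioned on $\mathrm{Top}(s)$. When computing its KL divergence, replace the normalizer $\sum_je^{-E_j}$ by the sum over $\mathrm{Top}(0)$. This changes its logarithm by at most $ne^{-L}$. On $\mathcal E$, Lemma B.2 shows that the real and simulated runs can be coupled to agree except with negligible probability.

The simulation uses only $T+1$ top sets and the values $E_j$ on them. By Lemma B.3, their union has expected size at most $4T$. It has size at most $n/8$ with probability at least $7/8$. By (1), the output has negligible mass outside this union.

Thus, with probability at least $7/8-1/256-1/100>3/4$, the event $\mathcal E$ holds and the output is inaccurate. Averaging gives a fixed instance with the required property. ∎

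### A.4 Proof of Theorem 5.2

**Parameters.** Put
$$k=\lfloor m/2\rfloor,\qquad J=\big\lceil\sqrt{\log_2(2T)}\big\rceil,\qquad h=2^J,$$
$$H=\max\{2\varepsilon/\beta,\ 10^4h^2L\},\qquad g=\min\big\{T,\ \lfloor\sqrt{H/(13L)}\rfloor\big\}.$$
Note that $k\ge m/3\ge\beta^{-2}$. Let $J'\le J$ be the least positive integer with $h^{J'}g\ge T$.

Take a complete ordered $h$-ary tree of depth $J'$, and call its non-root nodes *inner*. Attach $g$ ordered *leaves* to each node at depth $J'$. Number the non-root nodes $1,\dots,n$ in depth-first preorder. Then $h^{J'}g\le hT$ and $T\le n\le3hT$.

Let $Y=(12h)^{J'+1}H\sqrt{2nL}$. Since $H/g\le H/T+8\sqrt{HL}$,
$$108h\beta Y\le e^{O(J)}L^{3/2}\Big[(\varepsilon+\beta)\sqrt T+(\sqrt{\beta\varepsilon}+\beta)T^{3/2}\Big]\le1.\tag{8}$$
The last inequality follows from the hypothesis when $C$ is large.

**Building blocks.** For $b\in\{-1,0,1\}$, let $U_b$ be a sum of two independent random signs. Both have mean $b/2$ if $b\ne0$. If $b=0$, their means are $1/2$ and $-1/2$. With $t=\tanh\theta$, direct calculation gives
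$$\log\mathbb Ee^{\theta U_b}=e_0(\theta)+b\,\varphi(\theta),\qquad\varphi(\theta)=\log\frac{1+t/2}{1-t/2},$$
where $e_0(\theta)=2\log\cosh\theta+\log(1-t^2/4)\le\theta^2$. We have $|t|\le|\varphi(\theta)|\le|t|\log3$.

For $b\in\{-1,0,1\}^k$, a *$b$-block* is a random vector with independent coordinates $U_{b_i}$. A *$\gamma$-noise* has $k$ independent coordinates, each a uniform sign with probability $\gamma$ and zero otherwise. Its log moment generating function at $\theta\in\mathbb R^k$ is
$$\Gamma(\gamma)=\sum_i\log\big(1+\gamma(\cosh\theta_i-1)\big).$$
Write $\varphi$ for the vector $(\varphi(\theta_i))_i$. For $0\le\gamma\le1$,
$$\Gamma(0)=0,\qquad\Gamma'(\gamma)\ge\sum_i\Big(1-\frac1{\cosh\theta_i}\Big)\ge\frac12\sum_i\tanh^2\theta_i\ge\frac{\|\varphi\|_2^2}3.\tag{9}$$

**The instance.** Draw independent uniform sign vectors $b_1,\dots,b_n\in\{\pm1\}^k$, and put $b_{\rm root}=0$. There is one cluster of responses for each non-root node. There are two further clusters, the guard and the valuable cluster $\star$.

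A response is a pair $(w,\chi)$. The reference policy chooses the cluster $w$ with probability $e^{\lambda_w}/Z_0$, where $Z_0=\sum_we^{\lambda_w}$. It then draws $\chi$ as a sum of $13h$ independent blocks and an independent $\gamma_w$-noise.

If $w$ is the $j$th child of $v$, it uses $a_w$ blocks of type $b_v$ and one block of type $-b_w$. All other blocks, including those of the guard and $\star$, have type $0$. The parameters are as follows.

| Cluster | $a_w$ | $\lambda_w$ | $\gamma_w$ |
|---|---|---|---|
| child of the root | $4(2h-j)$ | $a_wH-H$ | $0$ |
| other inner node | $4(2h-j)$ | $-H$ | $0$ |
| leaf | $12h$ | $-H-jH/g$ | $(g-j)/(2g)$ |
| guard | – | $0$ | $1$ |
| $\star$ | – | $(4h-5)H$ | $0$ |

Since $\|\chi\|_\infty\le27h$, the rewards
$$r=\tfrac12\mathbf 1+\frac{(\chi,-\chi)}{54h}$$
lie in $[0,1]^{2k}$. If $m$ is odd, add one objective equal to $1/2$.

Use the max-min target with threshold $c=\frac12-\beta(\log Z_0-\lambda_\star)$. It is positive by (8), because $\log Z_0\le9hH\le Y$. The reference policy conditioned on $\star$ has reward vector $c\mathbf 1$, so $D^*=0$. Neither $c$ nor $Z_0$ depends on the sign vectors.

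**Levels.** For a direction $d=(d^+,d^-)$, let $\theta=(d^+-d^-)/(54h\beta)$. Put $X_w=\langle b_w,\varphi\rangle$ for each non-root node, and put $X_{\rm root}=H$. The factor $\exp(13h\sum_ie_0(\theta_i))$ is common to all clusters. Hence the mass of cluster $w$ under $\pi_d$ is proportional to $e^{\Lambda_w}$, where
$$\Lambda_w=\begin{cases}a_wX_v-X_w-H,&w\text{ inner},\\12hX_v-X_w-H-jH/g+\Gamma(\gamma_w),&w\text{ a leaf},\\\Gamma(1),&w\text{ the guard}.\end{cases}$$
The first formula also covers $\star$, if we regard it as an extra last child of the root with $a_\star=4h-4$ and $X_\star=0$.

**Lemma A.1.** *Fix $t\le n$ and put $\sigma=\sqrt{2L}\,\|\varphi\|_2$. Suppose that $|X_w|\le\sigma$ for every node $w\ge t$. Let $M$ be the largest level among the guard and the nodes $1,\dots,t$. Then $\Lambda_w\le M-L$ for $w=\star$ and for every node $w>t$.*

*Proof.* For every $a\ge0$, the AM–GM inequality gives
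$$a\sigma\le\|\varphi\|_2^2/6+3a^2L.\tag{10}$$
Let $v$ be the parent of $w$. If $v\ge t$, then (9) and (10) give
$$\Lambda_w\le13h\sigma-H+\Gamma(1/2)\le\Gamma(1)+507h^2L-H\le M-L.$$

Otherwise, $v$ is a proper ancestor of $t$. Let $v,v_1,\dots,v_l=t$ be the path from $v$ to $t$. By the preorder, $w$ is a later sibling of $v_1$.

If $w$ is a leaf, then $v_1=t$. Using (9), and (10) with $a=2g$, we get
$$\Lambda_t-\Lambda_w\ge\frac Hg+\frac{\|\varphi\|_2^2}{6g}-2\sigma\ge\frac Hg-12gL\ge L.$$

It remains to treat the case where $w$ is inner or $w=\star$. Suppose that $\Lambda_w>M-L$, and write $X=X_v$. Since $M\ge\Gamma(1)\ge\|\varphi\|_2^2/3$, inequality (10) with $a=33h$ gives
$$a_wX>\|\varphi\|_2^2/3-\sigma+H-L\ge32h\sigma+H/2.$$
As $0<a_w\le8h$, it follows that
$$\sigma+L<X/4,\qquad H<16hX,\qquad M<a_wX-H+X/4.\tag{11}$$

We show by induction that $X_{v_i}>3X$ along the path. For $i=1$, this follows from $a_{v_1}\ge a_w+4$, $\Lambda_{v_1}\le M$ and (11). If $X_{v_i}>3X$ and $i<l$, then
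$$\Lambda_{v_{i+1}}\ge12hX-H-X_{v_{i+1}}.$$
For an inner node, this uses $a_{v_{i+1}}\ge4h$. For a leaf, it uses $H<16hX$. Since $\Lambda_{v_{i+1}}\le M$, (11) gives $X_{v_{i+1}}>4hX-X/4>3X$.

Thus $X_t>3X>\sigma$, which contradicts the assumption. ∎

**The valuable cluster stays hidden.** Simulate round $t$ by conditioning every called policy on the guard and the nodes $1,\dots,t$. These answers depend only on $b_1,\dots,b_t$. So in the simulation, the directions chosen in round $t$ are independent of all $b_w$ with $w\ge t$.

For each such direction and node, Hoeffding's inequality gives $|X_w|\le\sigma$ except with probability $2e^{-L}$. Hence Lemma A.1 applies to all calls, except with negligible probability. Each conditioning then removes mass at most $(n+1)e^{-L}$.

Every response has $\log(1/\pi_{\rm ref})\le(mKL)^{O(1)}$. By Lemma B.2, the real and simulated runs can be coupled to agree except with negligible probability. Condition (1) then gives $\hat\pi(\star)\le1/2$.

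**Policies that miss it are inaccurate.** Define
$$\varphi^*=\frac1k\sum_{w=1}^n(12h)^{\mathrm{depth}(w)}H\,b_w.$$
By Hoeffding's inequality, except with negligible probability,
$$\|\varphi^*\|_\infty\le\frac Yk,\qquad\big|\langle b_w,\varphi^*\rangle-(12h)^{\mathrm{depth}(w)}H\big|\le\frac Y{\sqrt k}\le1\quad\text{for all }w.$$
The function $\varphi$ is odd and satisfies $\varphi(\theta)\ge\theta/2$ on $[0,1]$. So $\varphi^*=\varphi(\theta^*)$ for some $\theta^*$ with $\|\theta^*\|_\infty\le2Y/k$.

By (8), at $\theta^*$ both $\Gamma(1)$ and $13h\sum_ie_0(\theta_i^*)$ are at most $52hY^2/k\le1$. Every node satisfies
$$a_wX_v-X_w-H\le12h+1-H\le0.$$
Thus every cluster other than $\star$ has level at most $1$. Applying the Gibbs variational inequality to $\langle\theta^*,\chi\rangle-\lambda_\star\mathbf 1\{w=\star\}$ gives, for every policy $\pi$,
$$\langle\theta^*,\mathbb E_\pi\chi\rangle-\mathrm{KL}(\pi\|\pi_{\rm ref})\le\lambda_\star\pi(\star)+\log(n+2)+2-\log Z_0.\tag{12}$$

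Let $d^*$ have coordinates $\frac1{2k}\pm27h\beta\theta_i^*$, with weight zero on any extra objective. By (8), $d^*\in\Delta$ and $\|d^*\|_2^2\le1/k\le3/m$. Since $\lambda_\star\ge3H$ and $\log(n+2)+2\le H/2$, (12) shows that every policy with $\pi(\star)\le1/2$ satisfies
$$\langle d^*,S(\pi)\rangle\le c-\beta H.$$
Every point $z$ of the target set has $\langle d^*,z\rangle\ge c$. Therefore
$$D(\hat\pi)\ge\beta H\sqrt{m/3}>\varepsilon\sqrt m$$
with probability at least $99/100$. Averaging over the sign vectors gives a fixed instance. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1 (Local Model).** *Let $0\le s\le1$ and $0<\nu\le2\cdot\mathbf 1$. Define*
$$\mathcal R=\Big\{d+\delta+\delta':\ \sum_i\delta_i^2/\nu_i\le s,\ \ \|\delta'\|_1\le\beta\Big\}.$$
*If $K\ge(m/(\beta\eta))^C$ for a large absolute constant $C$, one round yields a differentiable convex function $\hat f$ with $\nabla\hat f\in[0,1]^m$. With probability at least $1-1/K$, it satisfies $\|\nabla\hat f-\nabla f_\nu\|_\infty\le\eta$ on $\mathcal R$. If $s=0$, one call suffices.*

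*Proof.* Draw independent $\xi^1,\dots,\xi^K\sim\mathcal N(0,s\,\mathrm{diag}\,\nu)$. From a call at $d+\xi^j$, retain one prompt and its reward vectors $r_{j1},\dots,r_{jK}$. When $s=0$, a single call supplies all of these.

Fix a point $d+\delta+\delta'\in\mathcal R$. Let $\omega$ be the density ratio of $\xi+\delta$ to $\xi$, with $\omega=1$ when $s=0$. Then $\mathbb E\omega^2\le e$ and
$$\nabla f_\nu(d+\delta+\delta')=\mathbb E\big[\omega(\xi)\nabla f(d+\xi+\delta')\big].$$
Estimate this vector by
$$\frac1K\sum_j\min\{\omega(\xi^j),100/\eta\}\,\frac{\sum_lr_{jl}\,e^{\langle\delta',r_{jl}\rangle/\beta}}{\sum_le^{\langle\delta',r_{jl}\rangle/\beta}}.$$

The exponential weights can be rescaled to lie in $[1,e]$. After subtracting the true conditional mean, each coordinate of the ratio is an average of $K$ independent centered terms bounded by $e$, divided by a number that is at least $1$. Its bias is therefore at most $e/\sqrt K$. Truncating $\omega$ adds bias at most $e\eta/100$. By Hoeffding's inequality, the estimate has error at most $\eta/4$ in every coordinate, except with probability $2m\exp(-\Omega(K\eta^4))$.

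The set $\mathcal R$ has $\ell_1$-radius at most $\sqrt{2m}+1$. So it has a $\beta\eta$-net of size $\exp(O(m\log(m/(\beta\eta))))$. With probability at least $1-1/K$, all estimates on this net are accurate.

Choose a convex $\hat f$ whose gradient lies in $[0,1]^m$, is $1/(4\beta)$-Lipschitz from $\ell_1$ to $\ell_\infty$, and is within $\eta/4$ of every estimate. On the good event, $f_\nu$ is such a function. If none exists, take $\hat f=0$. On the good event, the two gradients differ by at most $\eta/2$ on the net, and hence by at most $\eta$ on $\mathcal R$. ∎

**Lemma B.2 (Removing Rare Responses).** *Suppose there is one prompt and $\log(1/\pi_{\rm ref}(y))\le(mKL)^{O(1)}$ for every response. Obtain $\tilde\pi$ from $\pi_d$ by conditioning away a set of mass $\omega\le(mKL)^{O(1)}e^{-L}$. Replacing $\pi_d$ by $\tilde\pi$ in a call changes the law of its answer by a negligible total variation distance. The same holds if the reported vector is also shifted by a negligible amount.*

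*Proof.* The samples change by at most $K^2\omega$ in total variation. Write $\pi_d=(1-\omega)\tilde\pi+\omega\pi'$, where the two parts have disjoint supports. Then
$$\mathrm{KL}(\pi_d\|\pi_{\rm ref})=(1-\omega)\mathrm{KL}(\tilde\pi\|\pi_{\rm ref})+\omega\,\mathrm{KL}(\pi'\|\pi_{\rm ref})-h_2(\omega),$$
where $h_2(\omega)\le2\sqrt\omega$ is the binary entropy. Both divergences on the right are at most $\max_y\log(1/\pi_{\rm ref}(y))$. Hence $\|S(\pi_d)-S(\tilde\pi)\|_\infty$ is negligible, uniformly in $d$. Finally, shifting the uniform noise by a vector $b$ changes its law by at most $K\|b\|_1/2$ in total variation. ∎

**Lemma B.3 (Exponential Shifts).** *Let $E_1,\dots,E_n$ be independent exponential variables with mean $nL$. Suppose that a query $s\in\mathbb R^n$ reveals $\mathrm{Top}(s)$ and the values $E_j$ on it. Then $T$ adaptive queries reveal at most $2T$ distinct indices in expectation.*

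*Proof.* We analyze an oracle that reveals more. Among the unrevealed indices, it finds the maximum $M$ of $s_j-E_j$, and it reveals every such index with $s_j-E_j\ge M-L$. Together with earlier answers, this determines $\mathrm{Top}(s)$.

We maintain the following invariant. Given the history, the unrevealed variables are independent, and each is a known lower bound plus an exponential variable of mean $nL$.

Condition on the maximizing index and its value. This conditions every other unrevealed variable on $E_j>s_j-M$, which preserves the invariant by memorylessness. Each of them is then revealed with probability at most $1-e^{-L/(nL)}\le1/n$. Those that stay hidden only acquire a new lower bound, so the invariant persists. Each query therefore reveals at most two new indices in expectation. ∎
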